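# Additive limit Datalog: a dichotomy for closure axioms in constrained Horn clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit Datalog obtains a decidable class of constrained Horn clauses by imposing a closure axiom on every predicate. Over tuples of naturals the axiom is $X(x+y)\leftarrow X(x)$ or its converse. We determine which axioms can take its place. We consider all finite sets of Horn axioms whose atoms have the form $X(x+a_1y_1+\dots+a_ry_r)$, with natural coefficients and with variables ranging over $\mathbb N^d$ for arbitrary $d$. Exponentiation is the only obstruction. If, for some integer $B\ge2$, the axioms hold of the set of powers of $B$ or of the region $y\ge B^n$, then satisfiability is undecidable already for first-order Horn clauses. Otherwise every set satisfying the axioms is semilinear, and satisfiability modulo Presburger arithmetic is decidable, both for arbitrary first-order clauses and for higher-order Horn clauses of initial type. One can decide which case holds. The semilinearity theorem includes the Eilenberg–Schützenberger theorem on slices as a special case.

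## I. Introduction

Constrained Horn clauses (CHCs) over linear arithmetic are a standard target for program verification, because a model of the clauses is an inductive invariant of the program [3]. Their satisfiability problem is undecidable, even with a single unary predicate [6].

Limit Datalog recovers decidability by restricting the predicates. Kaminski et al. [12] require each predicate to be upwards or downwards closed in its one integer argument. Cathcart Burn, Ong, Ramsay and Wagner [5] carry this idea to other ordered domains, including $\mathbb N^d$, and to higher-order predicates whose types are *initial*. They enforce the restriction by adding a *limit clause* for each predicate. Over $\mathbb N^d$ it reads
$$X(x+y)\leftarrow X(x)\qquad\text{or}\qquad X(x)\leftarrow X(x+y).$$

We ask which other clauses could do the same job. The question matters because a monotone predicate cannot record an equation between its arguments.

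**Example I.1 (Counting nodes).** These clauses say that a binary tree has one more leaf than it has inner nodes.
$$\begin{aligned}
T(1,0)&\leftarrow \mathit{true}\\
T(l+l',\,n+n'+1)&\leftarrow T(l,n)\wedge T(l',n')\\
\mathit{false}&\leftarrow T(l,n)\wedge l\ne n+1
\end{aligned}$$
They are satisfiable, but adding either limit clause makes them unsatisfiable. They stay satisfiable if we instead add
$$T(x+2y)\leftarrow T(x)\wedge T(x+y)\qquad(x,y\in\mathbb N^2).$$
We will see that this weaker axiom also guarantees decidability.

**Example I.2 (Progressions).** Let $x,\ x+y,\ x+2y$ be a progression in $\mathbb N^d$. The axiom above infers its last term from the other two. If we infer the first term instead, satisfiability is undecidable. If we infer the middle term, it is again undecidable. If we impose both of these last two axioms, it is decidable.

### Contributions

*(i) A classification of additive limit clauses.* For every finite set of axioms of the shape defined below, we determine whether it yields a decidable class of CHCs. The criterion is effective (Theorem I.3).

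*(ii) A semilinearity theorem.* If such axioms exclude two specific exponential sets, in every base, then they exclude every non-semilinear set in every dimension (Theorem IV.1 and Lemma III.7).

*(iii) New decidable classes.* Each set of axioms on the positive side gives a decidable fragment of universal Presburger arithmetic with uninterpreted predicates of any arity. It also gives a decidable class of higher-order Horn clauses of initial type. The case $\mathbb N^d$ of [5] is one instance. Others admit equations and congruences between arguments.

### Additive limit Datalog

> A **rule** is an axiom scheme
> $$X\Big(x+\sum_{l=1}^r b_ly_l\Big)\ \leftarrow\ \bigwedge_{a\in A}X\Big(x+\sum_{l=1}^r a_ly_l\Big),$$
> where $b\in\mathbb N^r$ and $A\subseteq\mathbb N^r$ is finite and nonempty. When $X$ is a predicate on $\mathbb N^d$, the variables $x,y_1,\dots,y_r$ range over $\mathbb N^d$.
>
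> A **law** $\mathcal L$ is a finite set of rules. A subset of $\mathbb N^d$ is **closed** if it satisfies them. An **$\mathcal L$-problem** is a finite set of clauses, modulo Presburger arithmetic, that includes the rules of $\mathcal L$ for every predicate with a numeric argument.

The other clauses of an $\mathcal L$-problem may use arbitrary Presburger constraints.

**Theorem I.3 (Dichotomy).** *For every law $\mathcal L$, the following are equivalent.*

- *(a) For no integer $B\ge2$ is $\{B^n:n\in\mathbb N\}$ or $\{(n,y)\in\mathbb N^2:y\ge B^n\}$ closed.*
- *(b) Every closed set, in every dimension, is semilinear.*
- *(c) There are only countably many closed sets.*
- *(d) Satisfiability of first-order Horn $\mathcal L$-problems is decidable.*
- *(e) Satisfiability of first-order $\mathcal L$-problems, Horn or not, is decidable.*
- *(f) Satisfiability of higher-order Horn $\mathcal L$-problems with initial types is decidable.*
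- *(g) $\mathcal L$ is rigid (Definition III.3).*

*Rigidity is decidable. When it fails, (d) fails already for predicates of arity at most four.*

### Why closed sets are semilinear

The main work is the implication from (g) to (b). We show that, far from the boundary of $\mathbb N^d$ and inside a sufficiently fine residue class, a closed set either lies in a hyperplane or fills the class. Induction on dimension then finishes the proof.

Excluding the powers of $B$ forces closure under a translation or under a binary affine operation. The first case is short. The second has three steps.

- (P1) A closed set that contains boxes of size proportional to their position, arbitrarily far out, contains a whole orthant.
- (P2) A closed set that stays full-dimensional along a nested sequence of residue classes contains such boxes within some residue class.
- (P3) Filled classes propagate under the rules until they reach a class of the given sequence.

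When the operation only interpolates between known points, all three steps need a second rule, which excludes the region $y\ge B^n$.

*Outline.* Section II fixes notation. Section III defines rigidity, derives decidability from semilinearity, and proves undecidability for laws that are not rigid. Section IV proves the semilinearity theorem. Section V gives examples and Section VI discusses related work. Three longer proofs are in the appendices.

## II. Technical preliminaries

### A. Vectors and semilinear sets

Vectors are ordered componentwise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, $|u|$ for the sum of the entries of $u\in\mathbb N^d$, and $[u,v]$ for the box between $u$ and $v$.

An *orthant* is a set ${\uparrow}s=s+\mathbb N^d$ with $s\in\mathbb N^d$. "All large $z$" means all $z$ in some orthant. A set is *cofinal* if it meets every orthant. If a finite union is cofinal, so is one of its members.

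A set is *semilinear* if it is a finite union of sets $u+\mathbb Nv_1+\dots+\mathbb Nv_k$ with $u,v_i\in\mathbb N^d$. The semilinear sets are exactly the Presburger-definable ones, and the $v_i$ in each piece can be taken linearly independent [9].

### B. Clauses

A *first-order clause* is a universally quantified disjunction of a Presburger formula and of literals over uninterpreted predicates on $\mathbb N$. It is *Horn* if at most one of these literals is positive.

For higher-order clauses we follow [5], [16]. The base sorts are finite sorts and *numeric* sorts $\mathbb N^d$. A *relational* type has the form $\tau_1\to\dots\to\tau_k\to o$, where each $\tau_i$ is a base sort or a relational type. Base sorts and $o$ have order $0$, and $\mathrm{ord}(\tau\to\rho)=\max(\mathrm{ord}(\tau)+1,\mathrm{ord}(\rho))$.

An *atom* is an applicative term of type $o$ over variables and predicate symbols. The body of a clause is a conjunction of atoms and a constraint on the variables of base sort. The head is either *false* (a *goal clause*) or a predicate symbol applied to distinct variables (a *definite clause*). Function types have the standard semantics.

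A relational type $\tau_1\to\dots\to\tau_k\to o$ is *initial* if:

- at most one $\tau_j$ is numeric;
- if $\tau_j$ is numeric, then every $\tau_i$ with $i<j$ has smaller order than $\tau_j\to\dots\to\tau_k\to o$;
- every relational $\tau_i$ is initial.

A first-order predicate has the initial type $\mathbb N^d\to o$. In a higher-order $\mathcal L$-problem the rules act on the numeric argument. The other arguments are universally quantified and are the same in every atom of the rule.

### C. Ground derivations

*Ground terms* are built by application from predicate symbols, elements of the base sorts, and a constant $\top$ at each relational type. Ground atoms headed by $\top$ are *derivable*, with height $0$. Further atoms are derived by ground instances of definite clauses whose constraints are true.

**Lemma II.1.** *A finite set of higher-order Horn clauses is unsatisfiable if and only if some goal clause has a ground instance whose constraint is true and whose atoms are derivable.*

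*Proof.* Derivable atoms hold in every model, reading $\top$ as the full relation. Conversely, suppose the clauses are unsatisfiable. By the completeness theorem of Ong and Wagner [16], resolution with definite clauses leads from a goal clause to a goal whose constraint is satisfiable and whose atoms are all headed by variables. Instantiate its base variables by a solution and its relational variables by $\top$, and read the resolution steps backwards. ∎

## III. Additive limit Datalog

We write a rule as $(A,b)$. An *instance* in dimension $d$ consists of $x\in\mathbb N^d$ and a matrix $Y$ with columns $y_1,\dots,y_r\in\mathbb N^d$. Its *premises* are the points $x+Ya$ for $a\in A$, and its *conclusion* is $x+Yb$.

**Remark III.1.** Rules can express linear side conditions. Consider an axiom $X(u_0)\leftarrow X(u_1)\wedge\dots\wedge X(u_m)\wedge\rho$ with $m\ge1$. Suppose that $\rho$ imposes on each coordinate the same system of homogeneous linear equations, non-strict inequalities and congruences, and that $\mathbf 1$ solves this system. By Gordan's lemma the solutions in $\mathbb N^{m+1}$ form a finitely generated monoid. Taking $x$ for the solution $\mathbf 1$ and one variable $y_l$ for each generator turns the axiom into a rule.

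**Lemma III.2 (Pullback).** *If $S\subseteq\mathbb N^d$ is closed, $u\in\mathbb N^d$ and $V\in\mathbb N^{d\times k}$, then $\{z\in\mathbb N^k:u+Vz\in S\}$ is closed.*

*Proof.* The map $z\mapsto u+Vz$ sends the instance $(x,Y)$ to the instance $(u+Vx,VY)$. ∎

A set of nonnegative numbers is *$B$-sparse* if $Bu\le v$ for any two of its members $u<v$. For a rule $(A,b)$, let $A^\circ$ consist of those $a\in A$ that vanish wherever $b$ does.

**Definition III.3.**

1. A rule is *lacunary* if there is an integer $B\ge2$ such that, in every one-dimensional instance whose set of premises is $B$-sparse, the conclusion is one of the premises.
2. A rule $(A,b)$ is *steep* if for all $\psi,\varphi\in\mathbb N^r$ there is $a\in A^\circ$ such that either $\psi\cdot a>\psi\cdot b$, or both $\psi\cdot a=\psi\cdot b$ and $\varphi\cdot a\le\varphi\cdot b$.
3. A law is *rigid* if it has a rule that is not lacunary and a rule, possibly the same one, that is not steep.

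For fixed $B$ these conditions are homogeneous and linear, so their variables may range over the nonnegative reals. We may also let $B$ be real, since increasing it only weakens the requirement. Rigidity is therefore a sentence about the real field, and is decidable.

### A. Decidability from semilinearity

**Proposition III.4.** *If every closed set is semilinear, then satisfiability of first-order $\mathcal L$-problems, Horn or not, is decidable.*

*Proof.* As in [5], we run two semi-decision procedures. Every model interprets the predicates by closed sets, hence by Presburger-definable sets. So we can search for a model by enumerating definitions and checking each in Presburger arithmetic.

For the other procedure, substitute numerals for variables in all possible ways and evaluate the constraints. This enumerates a set of propositional clauses whose satisfying assignments are exactly the models. If there is no model, then by compactness a finite subset is unsatisfiable. ∎

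**Proposition III.5.** *If every closed set is semilinear, then satisfiability of higher-order Horn $\mathcal L$-problems with initial types is decidable.*

The proof is in Appendix A. Neither proof needs all predicates to obey the same law, provided that each law used has only semilinear closed sets.

### B. Undecidability without rigidity

If $\mathcal L$ is not rigid, then all its rules are lacunary or all are steep.

**Theorem III.6 (Undecidability).** *If $\mathcal L$ is not rigid, then satisfiability of first-order Horn $\mathcal L$-problems is undecidable, already for predicates of arity at most four.*

We first exhibit large families of closed sets. Call $F\subseteq\mathbb N^k$, $k\ge1$, *graded* if $u\mapsto|u|$ is injective on $F$. Put
$$E_B(F)=\{(u,y):y>B^{|u|}\}\ \cup\ \{(u,B^{|u|}):u\in F\}.$$

**Lemma III.7.** *The following hold for all sufficiently large integers $B$.*

1. *If every rule is lacunary, then every $B$-sparse subset of $\mathbb N$ is closed.*
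2. *If every rule is steep, then $E_B(F)$ is closed for every graded $F$.*

*Proof.* Part 1 is immediate. For part 2, choose $C\ge1$ with $a\le Cb$ for every rule $(A,b)$ and every $a\in A^\circ$, and let $B>C$.

Take an instance with premises $(u_a,y_a)\in E_B(F)$ and conclusion $(u,y)$. Let $\psi_1,\dots,\psi_k,\varphi$ be the rows of its matrix, and put $\psi=\sum_i\psi_i$. Then $|u_a|-|u|=\psi\cdot(a-b)$, and $y_a\le Cy$ for $a\in A^\circ$.

If some $a\in A^\circ$ has $|u_a|>|u|$, then $y\ge B^{|u|+1}/C>B^{|u|}$, and we are done.

Otherwise fix $i$ and apply steepness to $\psi$ and $N\varphi+\psi_i$, with $N$ large. We obtain $a\in A^\circ$ with $|u_a|=|u|$ and with $(y_a,u_{a,i})\le(y,u_i)$ lexicographically. In particular $y\ge y_a\ge B^{|u|}$. Suppose $y=B^{|u|}$. Then $u_a$ is the unique $u^*\in F$ with $|u^*|=|u|$, and $u^*_i\le u_i$. This holds for every $i$, so $u=u^*\in F$. ∎

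*Proof of Theorem III.6.* We reduce from the halting problem for deterministic two-counter machines started with zero counters [14]. An instruction in state $\ell$ either increments a counter and goes to $\ell'$, or tests it. A test goes to $\ell'$ if the counter is zero, and otherwise decrements it and goes to $\ell''$. The initial state is $\ell_0$ and the halting state is $\ell_h$. Fix $B$ as in Lemma III.7. We display the clauses for the first counter, and add the rules of $\mathcal L$ for every predicate.

*All rules are lacunary.* Take a prime $P>3B$, and code the counters at time $n$ by $2^{c_1}3^{c_2}P^n$. Use the fact $X_{\ell_0}(1)$, the goal $\mathit{false}\leftarrow X_{\ell_h}(u)$, and the clauses
$$\begin{aligned}
X_{\ell'}(2Pu)&\leftarrow X_\ell(u)&&\text{(increment)}\\
X_{\ell'}(Pu)&\leftarrow X_\ell(u)\wedge 2\nmid u&&\text{(zero)}\\
X_{\ell''}(Pu)&\leftarrow X_\ell(2u)&&\text{(decrement).}
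\end{aligned}$$
If the machine halts, these are unsatisfiable. If not, interpret $X_\ell$ by the codes that the run visits in state $\ell$. Successive codes grow by a factor greater than $B$, so these sets are closed and form a model.

*All rules are steep.* Use the fact $X_{\ell_0}(0,0,0,1)$ and the clauses
$$\begin{aligned}
X_{\ell'}(c_1+1,c_2,t,By)&\leftarrow X_\ell(c_1,c_2,t,y)&&\text{(increment)}\\
X_{\ell'}(0,c_2,t+1,By)&\leftarrow X_\ell(0,c_2,t,y)&&\text{(zero)}\\
X_{\ell''}(c_1,c_2,t+2,By)&\leftarrow X_\ell(c_1+1,c_2,t,y)&&\text{(decrement)}\\
Z(c_1+c_2+t,y)&\leftarrow X_{\ell_h}(c_1,c_2,t,y)\\
Z(n,y)&\leftarrow Z(n+1,By)\\
\mathit{false}&\leftarrow Z(0,1).
\end{aligned}$$
Each machine step raises $c_1+c_2+t$ by one and multiplies $y$ by $B$. If the machine halts at time $n$, we derive $Z(n,B^n)$ and then $Z(0,1)$.

If it does not halt, let $F_\ell$ be the set of triples $(c_1,c_2,t)$ visited in state $\ell$. Each $F_\ell$ is graded, and $F_{\ell_h}$ is empty. Then $X_\ell=E_B(F_\ell)$ and $Z=E_B(\emptyset)$ are closed and form a model. ∎

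## IV. Rigid laws

**Theorem IV.1 (Semilinearity).** *Every subset of $\mathbb N^d$ closed under a rigid law is semilinear.*

We need to refine residue classes indefinitely, so we work in the compact group $\widehat{\mathbb Z}^d$, where $\widehat{\mathbb Z}=\varprojlim\mathbb Z/n\mathbb Z$. An element $\xi$ is a compatible choice of one residue modulo each $n$. Write $[\xi]_n=\{z\in\mathbb N^d:z\equiv\xi \pmod n\}$.

**Definition IV.2.** Let $S\subseteq\mathbb N^d$ with $d\ge1$. A point $\xi\in\widehat{\mathbb Z}^d$ is

- *recurrent* if $S\cap[\xi]_n$ is cofinal for every $n$;
- *spanning* if, for all $n$ and $s$, the set $S\cap[\xi]_n\cap{\uparrow}s$ lies in no affine hyperplane;
- *full* if $[\xi]_n\cap{\uparrow}s\subseteq S$ for some $n$ and $s$.

Full points are spanning, and spanning points are recurrent. We will show that for a set closed under a rigid law, spanning points are full. We begin with the rule that is not lacunary.

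**Lemma IV.3.** *If $\mathcal L$ has a rule that is not lacunary, then at least one of the following holds.*

*(T) There are an integer $M\ge1$ and a rational $\gamma\ne0$, with $\gamma M\in\mathbb Z$, that have the following property. Let $S$ be closed, let $R$ be a residue class modulo $M$ with $S\cap R$ cofinal, and let $u\le v$ lie in $S\cap R$. Then $z+\gamma(v-u)\in S$ for all large $z\in S\cap R$.*

*(D) There are distinct positive integers $p,q$ such that every closed $S$ has a translate $\{z\in\mathbb N^d:s+z\in S\}$ closed under the rule*
$$D:\qquad X(x+py)\leftarrow X(x)\wedge X(x+qy).$$

*Proof.* Let $(A,b)$ be the rule. For every $B$ there is a one-dimensional instance with $B$-sparse premises whose conclusion is not a premise. By adding a small positive rational to $x$, and lowering $B$ by one, we may assume that the premises and conclusion are positive. List the distinct premises as $s_1<\dots<s_k$. For arbitrarily large $B$ we get the same $k$ and the same map $\pi:A\to\{1,\dots,k\}$ locating each premise in this list. So the formula
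$$\exists x,y_1,\dots,y_r\ge0:\ \bigwedge_{a\in A}x+Ya=s_{\pi(a)}\ \wedge\ x+Yb\notin\{0,s_1,\dots,s_k\}$$
holds in $\mathbb Q$ of positive increasing $B$-sparse tuples, for arbitrarily large $B$.

By quantifier elimination for divisible ordered abelian groups, this formula is a Boolean combination of sign conditions on linear forms in $s_1,\dots,s_k$. For large $B$, each form has the sign of its last nonzero coefficient. Hence the formula also holds of the basis $\varepsilon_1,\dots,\varepsilon_k$ of $\mathbb Q^k$, where $\mathbb Q^k$ is ordered by the sign of the last nonzero coordinate. Fix witnesses $x,y_l\ge0$ in this ordered group. Their conclusion $g=\sum_m g_m\varepsilon_m$ is positive and is not a basis vector.

Let $M$ be a common denominator of the coordinates of the witnesses. Let $u\le z_1\le\dots\le z_k$ be points of $S$, all congruent modulo $M$, with $z_{m+1}-u\ge B'(z_m-u)$. If the constant $B'$ is large enough, the linear map $\varepsilon_m\mapsto z_m-u$ sends every witness into $\mathbb N^d$. Adding $u$ to the image of $x$ gives an instance with premises $z_1,\dots,z_k$. Therefore
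$$u+\sum_m g_m(z_m-u)\in S.\tag{1}$$

Let $i$ be the last index with $g_i\neq0$, so that $g_i>0$. Let $R$ be a class modulo $M$ with $S\cap R$ cofinal, and let $u\le v$ lie in $S\cap R$.

Suppose $g_i\ne1$. Take $z_m=u$ for $m<i$ and $z_i=v$, and choose the later $z_m$ by cofinality. Then (1) gives $u+g_i(v-u)\in S$. Some orthant ${\uparrow}s$ misses $S\cap R'$ for every class $R'$ modulo $M$ in which $S$ is not cofinal. So (D) holds with $q=M$ and $p=g_iM$.

Suppose $g_i=1$. Since $g\ne\varepsilon_i$, there is a last $j<i$ with $g_j\ne0$. Take $z_m=u$ for $m<j$ and $z_j=v$, and choose $z_{j+1},\dots,z_{i-1}$ by cofinality. Any large $z\in S\cap R$ can serve as $z_i$, and the later $z_m$ again exist by cofinality. Then (1) gives (T) with $\gamma=g_j$. ∎

**Lemma IV.4.** *If (T) holds and $S$ is closed, then every spanning point $\xi$ is full.*

*Proof.* Put $R=[\xi]_M$. Choose $u$ and $v_1,\dots,v_d\ge u$ in $S\cap[\xi]_{M^2}$ with the $v_i-u$ linearly independent. The vectors $g_i=\gamma(v_i-u)$ lie in $M\mathbb Z^d$. By (T), for every $m$, the set $S\cap R$ contains a translate of $\{\sum_i n_ig_i:0\le n_i\le m\}$.

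Choose a positive multiple $N$ of $M^2$ such that each $Ne_i$ lies in the lattice generated by $g_1,\dots,g_d$. Then $Ne_i$ is a difference of two points of $S\cap R$. By (T) again, there is $s$ such that $z+\gamma Ne_i\in S\cap R$ for all $i$ and all $z\in S\cap R\cap{\uparrow}s$.

Let $n=|\gamma|N$, a multiple of $M$. If $\gamma>0$, stepping up from any point of $S\cap[\xi]_n\cap{\uparrow}s$ gives all large points of $[\xi]_n$. If $\gamma<0$, every point of $[\xi]_n\cap{\uparrow}s$ is reached by stepping down from a point of the cofinal set $S\cap[\xi]_n$. ∎

*Assumptions.* In Lemmas IV.5–IV.8, "closed" means closed under $D$ and under a fixed rule $(A,b)$ that is not steep. Put
$$\beta=p/q,\qquad\mu=\beta(1-\beta).$$
As the rule is not steep, there are $\psi,\varphi\in\mathbb N^r$ such that every $a\in A^\circ$ satisfies
$$\psi\cdot(a-b)<0,\qquad\text{or}\qquad\psi\cdot(a-b)=0\ \text{ and }\ \varphi\cdot(a-b)>0.\tag{2}$$
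Let $\chi$ be the indicator vector of the coordinates where $b$ vanishes. Then $\chi\cdot b=0$, and for $a\in A$ we have $\chi\cdot a=0$ exactly when $a\in A^\circ$. For large $N$, the vector $\theta=N^2\chi-N\psi+\varphi\in\mathbb Z^r$ therefore satisfies
$$1\le\theta\cdot(a-b)\le\Theta\qquad\text{for all }a\in A,\tag{3}$$
for some integer $\Theta$. Fix $\theta$ and $\Theta$.

Call $T\subseteq\mathbb N^d$ *broad* if there are $\epsilon>0$ and real vectors $w_n$, with all coordinates tending to infinity, such that $T$ contains every integer point of every box $[w_n,(1+\epsilon)w_n]$. The next two lemmas are (P1) and (P2). They are proved in Appendix B.

**Lemma IV.5.** *Every broad closed set contains an orthant.*

We often use this after a pullback along $z\mapsto u+Nz$. If a closed set contains all points of $[\eta]_N$ in such a sequence of boxes, then $\eta$ is full.

**Lemma IV.6.** *A closed set that has a spanning point has a full point.*

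It remains to move fullness to the given spanning point. This is where $\widehat{\mathbb Z}^d$ helps, because residues have no sign and the condition $y\ge0$ disappears.

**Lemma IV.7.** *Let $S$ be closed and let $x,y,y_1,\dots,y_r\in\widehat{\mathbb Z}^d$.*

1. *If $x+Ya$ is full for every $a\in A$, then $x+Yb$ is full.*
2. *If one of $x$ and $x+qy$ is full and the other is recurrent, then $x+py$ is full.*

*Proof.* For part 1, take $n$ and $s$ that witness fullness of all the premises, and a matrix $Y'\equiv Y\pmod n$ over $\mathbb N$. Every large $z\in[x+Yb]_n$ is the conclusion of the instance $(z-Y'b,Y')$, whose premises lie in $S$.

For part 2, suppose first that $x+qy$ is full with modulus $n$. Pick $u\in S\cap[x]_{pn}$. For large $z\in[x+py]_{pn}$, the vector $y'=(z-u)/p$ is large, integral and congruent to $y$ modulo $n$. So $u+qy'\in S$, and $D$ gives $z\in S$.

Now suppose that $x$ is full with modulus $n$. Put $m=|q-p|\,n$, and take a large $v\in S\cap[x+qy]_m$. For $z\in[x+py]_m$, the vector $y'=(v-z)/(q-p)$ is integral and congruent to $y$ modulo $n$. If $0\le y'\le v/(2q)$, then $v-qy'$ is a large point of $[x]_n$, so it lies in $S$, and $D$ gives $z\in S$. Thus $S$ contains all points of $[x+py]_m$ in the box with corners $v$ and $\frac{1+\beta}{2}v$. This holds for cofinally many $v$, so Lemma IV.5 applies. ∎

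**Lemma IV.8.** *If $S$ is closed, then every spanning point $\xi$ is full.*

*Proof.* Choose $k$ with $2^k\ge\Theta$ and put $Q=q^{2k}$. Write $\xi=u+Q\xi'$ with $u\in\mathbb N^d$. The pullback of $S$ along $z\mapsto u+Qz$ has the spanning point $\xi'$, so it has a full point by Lemma IV.6. Hence $S$ has a full point of the form $\xi+Q\omega$, with $\omega\in\widehat{\mathbb Z}^d$.

Call an integer $t$ *good* if $\xi+t\omega$ is full. Thus $Q$ is good. Since $\xi$ is recurrent, Lemma IV.7(2) gives the following. If $t\equiv t'\pmod q$, one of them is good, and the other is good or zero, then $(1-\beta)t+\beta t'$ is good.

Suppose $e,2e,\dots,me$ are good and $q^2\mid e$. Pairing these with zero shows that $\beta ie$ and $(1-\beta)ie$ are good for $1\le i\le m$. They are multiples of $q$. Now pair $\beta ie$ with $(1-\beta)je$, where $0\le i,j\le m$ are not both zero. This shows that $\mu e,2\mu e,\dots,2m\mu e$ are good.

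After $k$ rounds we have an integer $e$ such that $e,2e,\dots,\Theta e$ are good. Apply Lemma IV.7(1) with $y_l=\theta_le\omega$ and $x=\xi-Yb$. The premises are $\xi+(\theta\cdot(a-b))e\omega$, which are full by (3). The conclusion is $\xi$. ∎

*Proof of Theorem IV.1.* We use induction on $d$. The case $d=0$ is trivial. Let $d\ge1$ and let $S$ be closed under a rigid law.

Every spanning point of $S$ is full. In case (T) this is Lemma IV.4. In case (D), apply Lemma IV.8 to the translate of $S$ given by Lemma IV.3. Translation merely shifts the spanning points and the full points.

So for each $\xi$ there are $n$ and $s$ such that $S\cap[\xi]_n\cap{\uparrow}s$ either lies in a hyperplane or equals $[\xi]_n\cap{\uparrow}s$. By compactness, finitely many of the corresponding open sets $\xi+n\widehat{\mathbb Z}^d$ cover $\widehat{\mathbb Z}^d$. The complement of an orthant in $\mathbb N^d$ is covered by finitely many hyperplanes. Hence $S$ is a finite union of sets $[\xi]_n\cap{\uparrow}s$ and of sets $S\cap H$ with $H$ a hyperplane. Since $H$ only has to contain a set of integer points, it can be taken rational.

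Each $H\cap\mathbb N^d$ is a finite union of sets $u+\mathbb Nv_1+\dots+\mathbb Nv_k$ with the $v_i$ linearly independent, so with $k<d$. The pullback of $S$ to each such set is closed, and hence semilinear by induction. Its image is semilinear too. ∎

*Proof of Theorem I.3.* Theorem IV.1 gives (g)⇒(b). Clearly (b) implies (a) and (c). It implies (e) and (f) by Propositions III.4 and III.5, and each of these implies (d).

Suppose (g) fails. Then (d) fails by Theorem III.6. By Lemma III.7, for some $B$, either all sets of powers of $B$ are closed, or all sets $E_B(F)$ with $F\subseteq\mathbb N$ are closed. Either family is uncountable and contains one of the two sets in (a). So (a) and (c) fail. ∎

## V. Examples

### A. Small laws

| Head | Body | Lacunary | Steep | Satisfiability |
|---|---|---|---|---|
| $x+y$ | $x$ | no | no | decidable |
| $x$ | $x+y$ | no | no | decidable |
| $x+y$ | $x,\ x+y+z$ | no | no | decidable |
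| $x+y+z$ | $x,\ x+y,\ x+z$ | no | no | decidable |
| $x+2y$ | $x,\ x+y$ | no | no | decidable |
| $x$ | $x+y,\ x+2y$ | yes | no | undecidable |
| $x+3y$ | $x,\ x+y,\ x+2y$ | yes | no | undecidable |
| $x+y$ | $x,\ x+2y$ | no | yes | undecidable |
| $x+y+2z$ | $x,\ x+3y+3z$ | no | yes | undecidable |

Each "no" under *Lacunary* is witnessed by setting $x=0$ and the other variables to $1$. Each "no" under *Steep* is witnessed by $\psi=\mathbf 1$. In rows 6 and 7, a $3$-sparse set can contain $x+y$ and $x+2y$ only if $y=0$. In rows 8 and 9, the larger premise witnesses steepness when $\psi\ne0$, and the smaller one does when $\psi=0$.

Rows 6 and 8 together form a rigid law, which completes Example I.2. Rows 3 and 9 show how fine the boundary is. Filling the whole box between two comparable points gives decidability. Filling only its middle third, as row 9 does, does not.

### B. Invariants of arbitrary programs

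The single rule
$$X(x+2y)\leftarrow X(x)\wedge X(x+y)\wedge X(x+2y+z)$$
is rigid: take $x=0$, $y=1$ and $z$ large, and take $\psi=\mathbf 1$. Its closed sets include all upsets, all downsets, all solution sets of systems of linear equations and congruences, and all intersections of these. Theorem I.3 decides whether an arbitrary system of Presburger CHCs has a model in this class. This includes systems that arise from programs with zero tests and recursive procedures.

### C. Bidirected pushdown counter systems

Sets closed under the rule in row 4 are called *slices*. Consider a pushdown vector addition system in which every transition has an inverse. Let $R_{\ell m}(u,v)$ say that state $\ell$ with counters $u$ reaches state $m$ with counters $v$, the stack being empty at both ends. These relations are the least model of the usual Horn clauses for reflexivity, counter steps, composition, and matching pushes with pops.

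Reachability is symmetric and survives adding a vector to both ends. So if $R_{\ell m}$ contains $(u,v)$, $(u+c,v+e)$ and $(u+c',v+e')$, then
$$(\ell,u+c+c')\leftrightarrow(m,v+e+c')\leftrightarrow(\ell,u+e+c')\leftrightarrow(m,v+e+e').$$
Thus each $R_{\ell m}$ is a slice, and adding the slice rule leaves the least model unchanged. Reachability is therefore decidable. This is a theorem of Ganardi et al. [8], who also give complexity bounds. We include it to show that a rigid law can describe an input–output relation exactly.

## VI. Related work and further directions

*Limit Datalog.* The limit restriction is due to Kaminski et al. [12], and disjunctive programs with one limit argument are studied in [13]. Our starting point is [5]. From it we take the treatment of the restriction as a clause, the initial types, and the pairing of model enumeration with refutation. A similar pairing decides coverability in [4]. Proposition III.5 adapts the finiteness argument behind the entwined structures of [5]. Its proof also uses the extensionality of definitional programs, which goes back to Wadge [18] and Bezem [2] and which we establish by step indexing [1]. The results of [5] apply to domains other than $\mathbb N^d$, which we do not treat.

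*Semilinearity from closure properties.* Upsets and downsets are semilinear by Dickson's lemma. Eilenberg and Schützenberger [7] proved that slices are semilinear. Hoffman and Klarner [10] proved periodicity theorems for sets of integers closed under total affine operations. Theorem IV.1 allows partial and many-valued operations in any dimension, and Lemma III.7 shows that among laws its hypothesis is necessary.

*Arithmetic with predicates, and invariants.* Without closure axioms, universal Presburger arithmetic with one unary predicate is undecidable [6], [11]. Our lacunary reduction is the classical prime-power coding with a clock added. Monniaux [15] showed that the existence of convex polyhedral invariants is undecidable for programs with a quadratic guard, by placing a computation at the extreme points of a convex set. Our steep reduction uses a related idea, with an exponential boundary and only linear clauses.

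*Future directions.* We give no complexity upper bound. With the downward limit clause the problem is already Ackermann-hard, by the encoding of lossy counter machines in [5] and the lower bound in [17]. We do not know whether every rigid law admits an Ackermannian algorithm. Our classification also leaves open axioms that have constant terms, lack the common summand $x$, or are not Horn.

*Conclusion.* Among additive closure axioms, decidable satisfiability, countability and semilinearity coincide, and two exponential sets account for every failure.

## Appendix A. Supplementary material for Section III

*Proof of Proposition III.5.* Let $\Gamma$ be the problem. Unsatisfiability is semi-decidable by Lemma II.1. We show that satisfiability is semi-decidable too.

Call ground terms $t,t'$ of the same relational type *equivalent* if, for every full list $\bar s$ of ground arguments, $t\,\bar s$ is derivable exactly when $t'\,\bar s$ is. On base sorts, equivalence is equality.

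*Step 1: equivalence is a congruence for application.* Define relations $\sqsubseteq_n$ by induction on types. On base sorts they are equality. On a relational type, $t\sqsubseteq_nt'$ means the following: for all $m\le n$ and all full argument lists $\bar s\sqsubseteq_m\bar s'$, if $t\,\bar s$ has a derivation of height at most $m$, then $t'\,\bar s'$ is derivable. These relations shrink as $n$ grows, and each is preserved by application.

We show by induction on $n$ that $\sqsubseteq_n$ is reflexive. It suffices to treat a predicate symbol $X$. Suppose that $\bar s\sqsubseteq_m\bar s'$ with $m\le n$, and that $X\,\bar s$ has a derivation of height at most $m$. Then $m\ge1$. In the last clause instance used, change the values of the head variables from $\bar s$ to $\bar s'$. This is possible because the head variables are distinct, and it does not affect the constraint. Since $\sqsubseteq_{m-1}$ is reflexive, each old body atom is related by $\sqsubseteq_{m-1}$ to the new one. So the new body atoms are derivable, and so is $X\,\bar s'$.

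If $t$ and $t'$ are equivalent, then $t\sqsubseteq_nt$ gives $t\sqsubseteq_nt'$ for all $n$, and symmetrically. Conversely, terms related in both directions for all $n$ are equivalent, because $\bar s\sqsubseteq_n\bar s$. This proves Step 1.

*Step 2: each initial type $\tau$ has finitely many equivalence classes.* Use induction on the order of $\tau$.

If $\tau$ has no numeric argument, each of its argument types has finitely many classes. By Step 1, the class of a term is then determined by a finite truth table.

If $\tau$ has a numeric argument, a ground term of type $\tau$ is either headed by $\top$ or has the form $X\,t_1\cdots t_m$. Terms of the first kind are all equivalent. In the second kind, the $t_i$ precede the numeric argument of $X$. So each has a finite sort, or an initial type of smaller order than $\tau$. The induction hypothesis and Step 1 give finitely many classes.

*Step 3: finite quotients.* Let $\approx$ be a Presburger-definable partition of each numeric sort into finitely many blocks. Form $\Gamma/{\approx}$ by replacing each numeric sort by its set of blocks, and the constraint of each clause by its image. This problem is computable from $\Gamma$ and $\approx$. All its types are finite, so its satisfiability is decidable. Ground refutations of $\Gamma$ map to ground refutations of $\Gamma/{\approx}$. By Lemma II.1, if $\Gamma/{\approx}$ is satisfiable then so is $\Gamma$.

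Conversely, let $\Gamma$ be satisfiable. By Steps 1 and 2 there are only finitely many sets of the form
$$\{u:X\,\bar t\,u\,\bar t'\text{ is derivable}\}.$$
Each is closed, because $\Gamma$ contains the rules of $\mathcal L$, and so each is semilinear. Let $\approx$ be the partition they generate. Then $X\,\bar t\,u$ and $X\,\bar t\,u'$ are equivalent whenever $u\approx u'$, and the same is true with $\top$ for $X$. By Step 1, derivability of a ground atom depends only on the blocks of its numeric constants.

Every clause instance of $\Gamma/{\approx}$ with a true constraint lifts to such an instance of $\Gamma$. By induction on derivations, every lift of an atom derivable in $\Gamma/{\approx}$ is derivable in $\Gamma$. So a refutation of $\Gamma/{\approx}$ would give one of $\Gamma$, and $\Gamma/{\approx}$ is satisfiable. Enumerating the partitions therefore semi-decides satisfiability. ∎

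## Appendix B. Supplementary material for Section IV

### A. Proof of Lemma IV.5

Let $T\subseteq\mathbb N^d$ be closed and broad, with witnesses $\epsilon$ and $w_n$.

Suppose $p>q$. Then $D$ derives $z$ from $z-pe_i$ and $z-(p-q)e_i$. The set $T$ contains a cube of side $p$. We can prolong this cube indefinitely in direction $e_1$, prolong the result in direction $e_2$, and so on. This gives an orthant.

From now on $p<q$, so $0<\beta<1$. Choose an integer $C$ such that $T\cap[0,C\mathbf 1]$ meets every residue class modulo $p$. For $z\ge C\mathbf 1$, pick a point $t$ of this set with $t\equiv z\pmod p$, and put
$$\sigma(z)=t+(z-t)/\beta.$$
Then $\sigma(z)\ge z$, and by rule $D$,
$$\sigma(z)\in T\ \Longrightarrow\ z\in T.\tag{4}$$
We have $C\mathbf 1+(z-C\mathbf 1)/\beta\le\sigma(z)\le z/\beta$. So $\beta^j\sigma^j(z)$ is non-increasing in $j$, and
$$z-C\mathbf 1\le\beta^j\sigma^j(z)\le z.\tag{5}$$

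**The balanced case.** Suppose that the ratios between the coordinates of $w_n$ are bounded. After passing to a subsequence, there are integers $j_n\to\infty$ such that $\beta^{j_n}w_n$ converges to a strictly positive vector.

For $m\ge0$, let $O_m$ be the set of $u\in\mathbb R_{>0}^d$ that have a neighbourhood $U$ with this property: for all large $n$, every $z\in\mathbb N^d$ with $\beta^{j_n-m}z\in U$ lies in $T$. These sets are open, $O_0$ is nonempty, and $O_{m+1}=\beta^{-1}O_m$. Since $\beta\sigma(z)-z$ is bounded, (4) gives $O_m\subseteq O_{m+1}$. Hence $O=\bigcup_mO_m$ is open, nonempty, and satisfies $\beta O=O$.

The set $O$ is closed under real instances $(x,Y)$ of both rules, provided that $x$ is strictly positive and $Y\ge0$. We check this for $(A,b)$; the argument for $D$ is the same. Take $m$ with all premises in $O_m$, and put $\lambda_n=\beta^{j_n-m}$, which tends to $0$. If $\lambda_nz$ is close to the conclusion, put $Y_n=\lfloor Y/\lambda_n\rfloor$ and $x_n=z-Y_nb$. For large $n$ this is an integer instance with conclusion $z$. Its premises, scaled by $\lambda_n$, are close to the real premises, so they lie in $T$.

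Next, $O$ is a cone. For $u\in O$, the set $E=\{\lambda>0:\lambda u\in O\}$ is open and contains all integer powers of $\beta$. If $\lambda<\lambda'$ lie in $E$, then so does $\lambda+\beta(\lambda'-\lambda)$. The closure of $E$ in $\mathbb R_{>0}$ has the same property, so it has no gaps. Thus $E$ is open and dense. Given any $\lambda>0$, we can therefore find $\lambda'>0$ with both $\lambda-p\lambda'$ and $\lambda+(q-p)\lambda'$ in $E$. Rule $D$ gives $\lambda\in E$.

We claim that $O=\mathbb R_{>0}^d$. Fix $v\in O$ and suppose that $u\in\mathbb R^d_{>0}\setminus O$. Since $O$ is an open cone, $u+\lambda v\in O$ for all large $\lambda$. Replace $u$ by the last point of this ray that is outside $O$. Then $\alpha u+\lambda v\in O$ for all $\alpha,\lambda>0$. For small $\delta>0$, the choice
$$y_l=\delta u+\delta^2\theta_lv,\qquad x=u-Yb$$
is a strictly positive instance of $(A,b)$ with conclusion $u$. Its premises are
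$$\big(1+\delta(|a|-|b|)\big)u+\delta^2\big(\theta\cdot(a-b)\big)v,$$
which lie in $O$ by (3). So $u\in O$, a contradiction.

Finally, let $z\ge(C+1)\mathbf 1$. By (5), $\beta^j\sigma^j(z)$ converges to a strictly positive vector, which lies in some $O_m$. So $\sigma^{j_n-m}(z)\in T$ for large $n$, and $z\in T$ by (4).

**The general case.** We use induction on $d$; the case $d=1$ is balanced. Let $m_n$ be the least coordinate of $w_n$. Pass to a subsequence along which each ratio $w_{n,i}/m_n$ converges in $[1,\infty]$. Let $I$ be the nonempty set of coordinates with a finite limit, and $J$ its complement. If $J$ is empty we are in the balanced case, so assume that it is not.

For $u\in\mathbb N^I$, the fibre $T_u=\{v\in\mathbb N^J:(u,v)\in T\}$ is closed. Put
$$T'=\{u\in\mathbb N^I:T_u\text{ contains an orthant}\}.$$
This set is closed too, because an instance in $\mathbb N^I$ can be extended by any constant large vector in the coordinates $J$.

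We show that $T'$ is broad. By (4) and (5), for all $n$ and all $j\ge0$, the set $T$ contains the integer points of
$$[\beta^jw_n+C\mathbf 1,\ (1+\epsilon)\beta^jw_n].$$
Fix a large real $\rho$. For large $n$, choose $j$ with $\rho\le\beta^jm_n<\rho/\beta$, and put $w_n'=\lceil\beta^jw_n\rceil+C\mathbf 1$. Then $T$ contains the integer points of $[w_n',(1+\epsilon/2)w_n']$.

The $I$-part of $w_n'$ is bounded, so along a subsequence it is a constant $u_\rho\ge\rho\mathbf 1$. All coordinates of the $J$-part tend to infinity. So $T_u$ is broad for every integer point $u\in[u_\rho,(1+\epsilon/2)u_\rho]$, and $u\in T'$ by the induction hypothesis. As $\rho$ is arbitrary, $T'$ is broad. By the induction hypothesis again, $T'\supseteq{\uparrow}(s\mathbf 1)$ for some $s\in\mathbb N$.

We now use (2) to show that the thresholds of the fibres grow at most linearly. Let $H\ge1$ be an integer bounding $\psi\cdot b$ and $\varphi\cdot b$. We claim that there is an integer $G\ge H$ such that
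$$(u,v)\in T\quad\text{whenever}\quad u\ge(s+H)\mathbf 1\ \text{ and }\ v\ge(G+H|u|)\mathbf 1.\tag{6}$$
Choose $G$ so that (6) holds for the finitely many $u\le(s+2H)\mathbf 1$. For the remaining $u$, use induction on $|u|$. For fixed $u$, the claim holds when the least coordinate of $v$ is large, and we use downward induction on that coordinate.

Pick $i$ with $u_i>s+2H$. For a large integer $N$, put
$$y_l=\big(\psi_le_i,\ (\varphi_l+N\chi_l)\mathbf 1\big),\qquad x=(u,v)-Yb.$$
Since $\chi\cdot b=0$, we have $x\ge0$ for every $N$. The premise belonging to $a$ is
$$\Big(u+\big(\psi\cdot(a-b)\big)e_i,\ \ v+\big(\varphi\cdot(a-b)+N\chi\cdot a\big)\mathbf 1\Big).$$
Its first component is at least $(s+H)\mathbf 1$. There are three cases.

- If $a\notin A^\circ$, the premise lies in $T$ for large $N$, because its first component is in $T'$.
- If $a\in A^\circ$ and $\psi\cdot(a-b)<0$, then $|u|$ has fallen by at least one and each coordinate of $v$ by at most $H$. The outer induction applies.
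- Otherwise, by (2), $u$ is unchanged and every coordinate of $v$ has grown. The inner induction applies.

This proves (6). Hence, for large $n$, the set $T$ contains the integer points of $[w,2w]$, where $w=(n\mathbf 1,\ (G+2Hd)n\mathbf 1)$. The balanced case now applies. ∎

### B. Proof of Lemma IV.6

Let $k$ be an even integer, large enough for the requirements below. These depend only on $d$ and the two rules. Put $Q=q^{2k}$.

Let $\xi$ be spanning for the closed set $S$. Pull back along the translation that takes the origin to a point of $S\cap[\xi]_Q$. We may then assume that $0\in S$, and that $S\cap Q\mathbb N^d$ is cofinal and contains linearly independent vectors $s_1,\dots,s_d$. Put $v_i=\mu^ks_i\in\mathbb N^d$. Let $\Lambda$ be the lattice they generate, and choose $N\ge1$ with $N\mathbb Z^d\subseteq\Lambda$.

**Doubling.** Write $f(u,v)=(1-\beta)u+\beta v$. Rule $D$ says that $f(u,v)\in S$ whenever $u\le v$ lie in $S$ and are congruent modulo $q$.

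Let $Z$ be finite with $Z\cup\{h\}\subseteq S\cap q^2\mathbb N^d$. Assume that every $u\in Z$ satisfies $u\le h$ if $\beta<1$, and $2u\le h$ if $\beta>1$. For $u,v\in Z$, the points $f(0,u)\le f(v,h)$ lie in $S\cap q\mathbb N^d$. Applying $f$ to them gives $\mu(u+v)+\beta^2h$. Therefore
$$\mu(Z+Z)+\beta^2h\subseteq S.\tag{7}$$
Starting from multiples of $Q$, we can apply (7) $k$ times.

**The case $p>q$.** Start from $Z=\{0,s_1,\dots,s_d\}$, and choose a large $h\in S\cap Q\mathbb N^d$ in each round. If $2^k\ge dp$, we obtain $t$ such that $t+\sum_in_iv_i\in S$ whenever $0\le n_i\le p$.

As at the start of the previous proof, this box can be prolonged to all of $t+\sum_i\mathbb Nv_i$. So $S$ contains every point of $[t]_N$ in a translate of a full-dimensional cone. By Lemma IV.5, $t$ is full.

**The case $p<q$.** Here doubling gives a long thin grid, which we then thicken. Put
$$c=\max\{|a|:a\in A\cup\{b\}\},\qquad R=c\Theta+1,\qquad L=2q(R+q).$$
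An integer $K\ge q$, depending only on the two rules, is fixed below. We require $2^k\ge L+2dK$.

Let $h\in S\cap Q\mathbb N^d$ be large. Start from $Z=\{0,s_1,\dots,s_d,h\}$ and use this same $h$ in every round. This is allowed because $f$ preserves $[0,h]$. After $k$ rounds, $S$ contains $\tau h+\mu^kz$ for every sum $z$ of $2^k$ members of $Z$, where $\tau\ge0$ does not depend on $h$. Define
$$w=\mu^kh,\qquad t=\tau h+K\sum_iv_i,\qquad P(j,z)=t+jw+z$$
for integers $0\le j\le L$ and for $z\in\Lambda$.

Let $\|\cdot\|_\Lambda$ be the maximum norm in the basis $v_1,\dots,v_d$. Call $(j,z)$ a *grid pair* if $\|z\|_\Lambda\le K$. We have shown that $P(j,z)\in S$ for all grid pairs.

*Choosing instances.* Put $\nu(j)=\min(j,L-j)-q$. For $z\in\Lambda$, let $\lfloor z/m\rfloor\in\Lambda$ denote the result of rounding down in the basis $v_1,\dots,v_d$. For each pair $(j,z)$ with $\nu(j)\ge1$, we choose an instance with conclusion $P(j,z)$. It is enough to give the vectors $y$, since they determine $x$. We check nonnegativity afterwards.

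(a) Suppose $\nu(j)\ge R$. Use $(A,b)$ with $y_l=w-\theta_l\lfloor z/\Theta\rfloor$. The premise belonging to $a$ is $P(j',z')$, where
$$j'=j+|a|-|b|,\qquad z'=z-\big(\theta\cdot(a-b)\big)\lfloor z/\Theta\rfloor.$$
Put $\alpha=1-\theta\cdot(a-b)/\Theta$. By (3), $0\le\alpha\le1-1/\Theta$. Hence $\nu(j')\ge\nu(j)-c>\alpha\nu(j)$.

(b) Suppose $\nu(j)<R$ and $j\le L/2$. Use $D$ with $y=\lfloor j/p\rfloor w+\lfloor z/p\rfloor$. The lower premise $P(j,z)-py$ comes from a grid pair. The upper premise is $P(j',z')$, where
$$j'=j+(q-p)\lfloor j/p\rfloor\le L/2,\qquad z'=z+(q-p)\lfloor z/p\rfloor.$$
Put $\alpha=q/p$. Since $\lfloor j/p\rfloor>\nu(j)/p$, we have $\nu(j')>\alpha\nu(j)$.

(c) Suppose $\nu(j)<R$ and $j>L/2$. Put $\bar p=q-p$, and use $D$ with $y=\lfloor(L-j)/\bar p\rfloor w-\lfloor z/\bar p\rfloor$. The upper premise $P(j,z)+\bar py$ comes from a grid pair. The lower premise is $P(j',z')$, where
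$$j'=j-p\lfloor(L-j)/\bar p\rfloor\ge L/2,\qquad z'=z+p\lfloor z/\bar p\rfloor.$$
Put $\alpha=q/\bar p$. As in (b), $\nu(j')>\alpha\nu(j)$.

In every case $\nu(j')\ge1$ and $\|z'-\alpha z\|_\Lambda\le E$, where $E=q+\Theta$. Only finitely many triples $(j,j',\alpha)$ occur, and they depend only on the two rules. So there is $\delta\in(0,1)$, depending only on the rules, with $\alpha\nu(j)\le(1-\delta)\nu(j')$ throughout. For every norm on $\mathbb R^d$ it follows that
$$\frac{\|z'\|}{\nu(j')}\le(1-\delta)\frac{\|z\|}{\nu(j)}+\|z'-\alpha z\|.\tag{8}$$

*Termination.* Fix $K=\lceil2EL/\delta\rceil$. If $(j,z)$ is not a grid pair, then $\|z\|_\Lambda/\nu(j)>2E/\delta$. By (8), this quantity falls by at least $E$ on passing to $(j',z')$. So, starting from any pair $(L/2,z)$ and repeatedly expanding the pairs that are not grid pairs, we obtain a finite tree whose leaves are grid pairs.

*Nonnegativity.* Consider the norm $\|z\|_w=\max_i|z_i|/w_i$ in the standard coordinates, and let $\epsilon>0$. If $h$ is large enough, every vector with $\|\cdot\|_\Lambda\le E$ has $\|\cdot\|_w\le\delta\epsilon$. Suppose that the root $(L/2,z)$ has $\|z\|_w\le\epsilon$. By (8), every expanded pair $(j,z)$ then has $\|z\|_w/\nu(j)\le\epsilon$, and so $\|z\|_w\le L\epsilon$.

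Each vector $y$ or $y_l$ used in the tree therefore has the form $mw+z''$, with $m\ge1$ and $\|z''\|_w\le C'\epsilon$. Here $C'$ depends only on the rules. In case (b), $x$ comes from a grid pair and so lies in $S$. In cases (a) and (c), $x$ has the form $t+mw+z''$ with the same bounds, because $j-|b|\ge1$ in (a) and $j'\ge L/2$ in (c). With $\epsilon=1/C'$ all these vectors are nonnegative, so the tree is a valid derivation.

*Conclusion.* For every large $h\in S\cap Q\mathbb N^d$, put
$$u_h=P(L/2,0)=(\tau+\mu^kL/2)\,h+K\sum_iv_i.$$
We have shown that $S$ contains all points of $u_h+\Lambda$ in the box $[u_h,\ u_h+\epsilon\mu^kh]$. This box contains $[u_h,(1+\epsilon')u_h]$ for some $\epsilon'>0$ independent of $h$. For a cofinal set of $h$, the points $u_h$ lie in one residue class $[\eta]_N$. By Lemma IV.5, $\eta$ is full. ∎
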